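# A short proof of a corrected running time bound for covering semidefinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iyengar, Phillips and Stein state that a covering semidefinite program with a trace bound and a known strictly feasible point can be solved to relative error $\epsilon$ in time nearly linear in $\epsilon^{-1}$ and logarithmic in the initial gap $p$. We give a short, self-contained proof of a corrected form of this theorem. There are two corrections. The logarithmic dependence on $p$ requires slack in the trace bound, as the original proof tacitly assumes; without slack our bound is linear in $p$. Our bound also has a factor $\sqrt{\ln(k+1)}$, where $k$ is at most the largest rank of a constraint matrix. Given slack, we recover the printed bound when $k$ is bounded or $\epsilon$ is small. We do not prove the printed statement in general. We show instead that it is false for deterministic algorithms that access the constraints only through the operations counted in its running time, and that neither correction can be dropped for such algorithms.

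## 1 Introduction

A covering semidefinite program (SDP) minimizes $\langle C,X\rangle$ subject to constraints $\langle A_i,X\rangle\ge1$, with all matrices positive semidefinite. Iyengar, Phillips and Stein [8] studied these programs under an additional bound on the trace of $X$, motivated by sparsest cut, beamforming and pattern classification.

There are three main approaches to such problems. Interior point methods depend logarithmically on $\epsilon^{-1}$, but their iterations are expensive. Multiplicative weights methods and their relatives [1, 2, 6] have cheaper iterations, but their bounds grow at least as $\epsilon^{-2}$. The third approach, based on Nesterov's smoothing [10], achieves $\epsilon^{-1}$.

The main theorem of [8] takes the third approach and returns an exactly feasible solution. Its proof combines an exact penalty lemma, Nesterov's convergence theorem, an active set method, and a bisection over a sequence of perturbed programs. We know of no other proof of that theorem.

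### 1.1 New results

We replace this argument by three short lemmas and a doubling search. No duality theorem or outside convergence result is used. Table 1 gives the resulting bounds, together with lower bounds which show that the statement in [8] has to be corrected.

| Source | Assumptions | Iterations |
|---|---|---|
| Printed in [8, Theorem 1] | (a), (b) | $O(Q\log(p/\epsilon)/\epsilon)$ |
| Theorem 1(ii) | (a), (b), (c) | $O(Q\sqrt{\ln(k+1)}\,(\log p+1/\epsilon))$ |
| Theorem 1(iii) | (a), (b) | $O(Q\sqrt{\ln(k+1)}\;p/\epsilon)$ |
| Theorem 2(i) | (a), (b) | $\Omega(\sqrt p)$, where [8] gives $O(\log^{3/2}p)$ |
| Theorem 2(ii) | (a), (b), (c) | $\Omega(\log m)$, where [8] gives $O(\sqrt{\log m})$ |

**Table 1.** Here $Q=\tau q\Vert A\Vert\sqrt{\ln m}$, and (c) is the slack assumption; see Section 3 for the notation. The lower bounds concern deterministic oracle algorithms on particular families of instances, with $\epsilon=1/4$.

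The proof differs from that of [8] in three ways.

- We never perturb the constraints. We double a single penalty parameter and round once, by scaling.
- We solve the penalty problem with a two-line iteration whose analysis is one telescoping sum. The iteration is the optimistic learning scheme of Rakhlin and Sridharan [11], with one player responding to the other as in Wang and Abernethy [13]. The closest version we know is that of Wang, Hanashiro, Guha and Abernethy [14].
- We use a shifted entropy as the prox function. It needs only negative eigenvalues, like the quadratic prox function of [8], but it loses $\sqrt{\ln(k+1)}$ where the quadratic loses $\sqrt k$. Shifted entropies appear in Buchbinder, Chen and Naor [3]. Ghai, Hazan and Singer [7] use a related function to interpolate between quadratic and entropic matrix updates.

The penalty function and the idea of mixing with a strictly feasible point are from [8].

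The lower bounds are not needed for Theorem 1 and are proved in Appendix A. They adapt the rank-one adversary of Kornowski and Shamir [9] for matrix games. Diakonikolas and Kornowski [5] use bounded, block-supported vectors in a similar adversary for covering linear programs. Tsuchiya [12] gives a dimension-dependent lower bound for games that is tight at constant accuracy. We claim no novelty for the hardness of games, only for its consequence for the theorem of [8].

## 2 Preliminaries

For symmetric $n\times n$ matrices we write $\langle A,X\rangle=\operatorname{Tr}(AX)$ and $\Vert A\Vert_F^2=\langle A,A\rangle$. The notation $X\succeq0$ means that $X$ is positive semidefinite. Scalar functions act on symmetric matrices through their eigenvalues. We write $x^+=\max\{x,0\}$, and $\mathbf 1$ is the all-ones vector. As in [8], running times count operations on real numbers.

## 3 The covering SDP

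Given $C,A_1,\dots,A_m\succeq0$, the *covering SDP* is

$$\nu^*=\min\{\langle C,X\rangle:\ \langle A_i,X\rangle\ge1\ (i=1,\dots,m),\ X\in\mathcal X\},\qquad \mathcal X=\{X\succeq0:\operatorname{Tr}X\le\tau\}.\tag{1}$$

A *relative $\epsilon$-optimal solution* is a feasible $X$ with cost $\langle C,X\rangle\le(1+\epsilon)\nu^*$. The assumptions of [8] are the following.

**(a)** We are given $Y\in\mathcal X$ with $\langle A_i,Y\rangle\ge1+1/q$ for all $i$.

**(b)** We are given $\nu_L\le\nu^*$ with $\nu_U:=\langle C,Y\rangle\le p\,\nu_L$.

Throughout, $m\ge2$, $0<\epsilon\le1/2$, $\nu_L>0$ and $q\ge1$. (If $\nu_L=0$ then $Y$ is optimal. The analysis in [8] takes $q\ge8$.) The slack assumption is:

**(c)** Some optimal solution of (1), which need not be known, has trace at most $\tau/(1+1/q)$.

Let $\Vert A\Vert=\max_i\lambda_{\max}(A_i)$. Let $k$ be any known number with $\Vert A_i\Vert_F^2\le k\Vert A\Vert^2$ for all $i$, for example $n$ or the largest rank of an $A_i$. Put

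$$B=\tau\Vert A\Vert\sqrt{\ln(m+1)\ln(k+1)}.$$

Feasibility implies $\tau\Vert A\Vert\ge1$, and $k\ge1$, so $B\ge\ln2$.

An *iteration* finds the negative eigenvalues and their eigenvectors for one matrix $C-\sum_iv_iA_i$, builds an iterate $X$ from them, and evaluates every $\langle A_i,X\rangle$. It takes $O(T_G+\kappa(m))$ time, where $\kappa(m)$ is the cost of the evaluation and $T_G$ covers the matrix work. The algorithm of [8] performs the same steps. Theorem 1 of [8] asserts that, under (a) and (b), a relative $\epsilon$-optimal solution is found in the time of

$$O\Big(\tau q\Vert A\Vert\sqrt{\ln m}\;\frac{\log(p/\epsilon)}{\epsilon}\Big)\tag{2}$$

iterations. Our main result is the following.

**Theorem 1.** *Suppose that (1) satisfies (a) and (b).*

*(i) In $O(qB(\log p+1/\epsilon))$ iterations we can find $X\succeq0$ with $\langle A_i,X\rangle\ge1$ for all $i$, cost at most $(1+\epsilon)\nu^*$, and $\operatorname{Tr}X\le(1+1/q)\tau$.*

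*(ii) If (c) also holds, we can find a relative $\epsilon$-optimal solution in $O(qB(\log p+1/\epsilon))$ iterations.*

*(iii) Without (c), we can find a relative $\epsilon$-optimal solution in $O(pqB/\epsilon)$ iterations.*

The proof is completed in Section 4.3.

### 3.1 Cases in which the printed bound holds

The bound in (ii), divided by (2), is $O(\sqrt{\ln(k+1)}/\ln(1/\epsilon))$. The ratio for (iii) is at most $p$ times this expression. This gives the following.

**Corollary 1.** *Under (a) and (b), the bound (2) holds in each of these cases:*

- *(c) holds and $k=O(1)$;*
- *(c) holds and $\ln(1/\epsilon)\ge\sqrt{\ln(k+1)}$;*
- *$\ln(1/\epsilon)\ge p\sqrt{\ln(k+1)}$.*

If $C=I$, then (c) follows from (a), because $Y/(1+1/q)$ is feasible and the cost is the trace. The beamforming SDP of [8] has $C=I$ and constraint matrices of rank two, so it falls under the first case.

### 3.2 The need for the corrections

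Let $\nu(b)$ be the value of (1) when the right-hand sides equal $b$. The proof of [8, Lemma 3] turns a lower bound on $\nu(1+\gamma/q)$ into one on $\nu^*$ by dividing by $1+\gamma/q$. When $\nu_U\ge2\nu_L$, it starts with $\gamma=1$ and therefore needs

$$\nu(1+1/q)\le(1+1/q)\,\nu^*.$$

Scaling an optimal solution up or down shows that this inequality is equivalent to (c). It can fail. For $C=\operatorname{diag}(1,P)$ with $P>2$, all $A_i=\operatorname{diag}(1,2)$ and $\tau=q=1$, we have $\nu^*=1$ and $\nu(2)=P$.

There is a second gap. The quadratic prox function of [8] is strongly convex in the Frobenius norm. Nesterov's theorem then involves $\max_i\Vert A_i\Vert_F$, which can equal $\sqrt k\,\Vert A\Vert$, rather than $\Vert A\Vert$.

A better analysis cannot close either gap. An *oracle algorithm* is a deterministic algorithm that is given the *public data* $m,n,C,\tau,Y,\nu_L,p,q,\Vert A\Vert$ and learns about the $A_i$ only through *calls*. A call submits $v\in\mathbb R^m$ and a symmetric $Z$, and receives $\sum_iv_iA_i$ and all the values $\langle A_i,Z\rangle$. Other computation is free. An iteration, here or in [8], needs at most two calls.

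**Theorem 2.** *For every $T\ge1$ there are public data of each of the following two kinds, with $\Vert A\Vert=2$ and $q=1$. For these data, every oracle algorithm making at most $T$ calls fails to find a relative $\frac14$-optimal solution on some instance satisfying (a) and (b).*

*(i) $\tau=1$, and $m,n,p=\Theta(T^2)$.*

*(ii) $\tau=2$, $p=6$, and $\ln m,\ln n=\Theta(T)$. Here the instance also satisfies (c).*

With $\epsilon=1/4$, the bound (2) would allow only $O(\log^{3/2}T)$ calls in case (i) and $O(\sqrt T)$ calls in case (ii). Theorem 1(ii) with $k=n$ uses $O(T)$ calls in case (ii), which is therefore optimal up to a constant.

## 4 Computing a relative $\epsilon$-optimal solution

For $X\in\mathcal X$, define the residuals $r_0(X)=0$ and $r_i(X)=1-\langle A_i,X\rangle$, and the *shortfall* $s(X)=\max_{0\le i\le m}r_i(X)$. For $\omega>0$ let

$$F_\omega(X)=\frac{\langle C,X\rangle}{\omega}+s(X).$$

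An optimal solution of (1) has shortfall zero, so

$$\min_{\mathcal X}F_\omega\le\nu^*/\omega.\tag{3}$$

The algorithm has three steps.

- In Section 4.1 we round a point $\hat X$ to one that satisfies the cover constraints and costs at most $\omega F_\omega(\hat X)$.
- In Section 4.2 we minimize $F_\omega$ to within $\delta$ in $\lceil3B/\delta\rceil$ iterations, for any $\omega$.
- In Section 4.3 we choose $\omega$.

### 4.1 Rounding

**Lemma 1.** *Let $\hat X\in\mathcal X$, $s=s(\hat X)$ and $F=F_\omega(\hat X)$.*

*(i) If $F<1$, then $\hat X/(1-s)$ satisfies the cover constraints and costs at most $\omega F$.*

*(ii) If $\omega=q\nu_U$, then $(\hat X+qsY)/(1+qs)$ is feasible for (1) and costs at most $\omega F$.*

*Proof.* We have $0\le s\le F$ and $\langle A_i,\hat X\rangle\ge1-s$ for all $i$. In (i), the cover constraints follow at once, and the cost is $\omega(F-s)/(1-s)\le\omega F$.

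In (ii), the point lies in $\mathcal X$ by convexity, and $\langle A_i,\hat X+qsY\rangle\ge1-s+qs(1+1/q)=1+qs$. Its cost is at most $\langle C,\hat X\rangle+qs\nu_U=\omega F$. □

### 4.2 Solving the penalty problem

Let $\sigma=\tau/k$, and define the prox function

$$R(X)=\operatorname{Tr}\psi(X),\qquad\psi(\lambda)=(\lambda+\sigma)\ln(1+\lambda/\sigma)-\lambda.$$

We have $\psi(0)=0$, and $\psi'(\lambda)=\ln(1+\lambda/\sigma)$ lies in $[0,\ln(k+1)]$ for $\lambda\in[0,\tau]$. Hence $R(0)=0$ and

$$0\le R(X)\le\tau\ln(k+1)\qquad(X\in\mathcal X).\tag{4}$$

For symmetric $H$, write $|H|=\max_i|\langle A_i,H\rangle|$.

**Lemma 2.** *For every symmetric $M$, the function $f(X)=\langle M,X\rangle+R(X)$ has a minimizer $X_M$ on $\mathcal X$ that can be computed from the negative eigenvalues of $M$ and their eigenvectors. Moreover,*

$$f(X)\ge f(X_M)+\frac{|X-X_M|^2}{4\tau\Vert A\Vert^2}\qquad(X\in\mathcal X).$$

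*Proof.* Write $M=\sum_j\theta_ju_ju_j^\top$ with orthonormal $u_j$, and set

$$X_M=\sigma\sum_j(ze^{-\theta_j}-1)^+u_ju_j^\top,$$

where $z$ is the largest number in $(0,1]$ for which the trace is at most $\tau$. Only negative $\theta_j$ contribute. The trace is piecewise linear in $z$, so $z$ is found by sorting them.

The gradient $\nabla f(X_M)=M+\ln(I+X_M/\sigma)$ has eigenvalue $\max\{\theta_j,\ln z\}$ on $u_j$. Thus $\nabla f(X_M)-(\ln z)I$ is positive semidefinite and orthogonal to $X_M$. Since either $z=1$ or $\operatorname{Tr}X_M=\tau$, every $X\in\mathcal X$ satisfies

$$\langle\nabla f(X_M),X-X_M\rangle\ge(\ln z)(\operatorname{Tr}X-\operatorname{Tr}X_M)\ge0.$$

By Taylor's theorem, it remains to show that $|H|^2\le2\tau\Vert A\Vert^2R''$, where $R''$ is the second derivative of $R$ at any $X\in\mathcal X$ in a symmetric direction $H$.

Work in a basis in which $W=X+\sigma I$ is diagonal, with entries $w_j$. Differentiating $\ln W=\int_0^\infty[(1+\xi)^{-1}I-(W+\xi I)^{-1}]\,d\xi$, and applying the AM–GM inequality to the denominator, gives

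$$R''=\sum_{j,l}H_{jl}^2\int_0^\infty\frac{d\xi}{(w_j+\xi)(w_l+\xi)}\ \ge\ \sum_{j,l}\frac{2H_{jl}^2}{w_j+w_l}.$$

By the Cauchy–Schwarz inequality,

$$\langle A_i,H\rangle^2\le R''\sum_{j,l}\frac{w_j+w_l}{2}(A_i)_{jl}^2=R''\big(\langle X,A_i^2\rangle+\sigma\Vert A_i\Vert_F^2\big)\le2\tau\Vert A\Vert^2R''.\qquad\square$$

For a probability vector $v=(v_0,\dots,v_m)$, let

$$L(X,v)=\langle C,X\rangle/\omega+\langle v,r(X)\rangle.$$

Then $L(X,v)\le F_\omega(X)$. Figure 1 gives the algorithm.

> **Penalty**$(\omega,\delta)$
>
> Set $N=\lceil3B/\delta\rceil$, $\ \eta=\ln(m+1)/B$, $\ \mu=2\tau\Vert A\Vert^2\eta$.
>
> Set $X_0=0$, $\ r^0=r(X_0)$, $\ S^0=0$.
>
> **for** $t=1,\dots,N$:
>
> 1. Let $v^t$ be the probability vector with $v^t_i\propto\exp\big(\eta(S^{t-1}_i+r^{t-1}_i)\big)$.
> 2. Let $X_t$ minimize $G_t(X)=\mu R(X)+\sum_{j\le t}L(X,v^j)$ over $\mathcal X$. Set $r^t=r(X_t)$ and $S^t=S^{t-1}+r^t$.
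>
> **return** $\hat X=\frac1N\sum_{t=1}^NX_t$.

**Fig. 1.** Minimizing the penalty function.

The linear part of $G_t$ is given by a positive multiple of a matrix $C-\sum_iv_iA_i$. By Lemma 2, each pass through the loop is therefore one iteration.

**Lemma 3.** *The output of* Penalty$(\omega,\delta)$ *lies in $\mathcal X$ and satisfies $F_\omega(\hat X)\le\min_{\mathcal X}F_\omega+\delta$.*

*Proof.* The output lies in $\mathcal X$ by convexity. Let $d_t=\Vert r^t-r^{t-1}\Vert_\infty=|X_t-X_{t-1}|$, and let $\Phi(x)=\eta^{-1}\ln\sum_{i=0}^me^{\eta x_i}$. The second derivative of $\Phi$ in a direction $u$ is $\eta$ times a variance of the entries of $u$, so it lies in $[0,\eta\Vert u\Vert_\infty^2]$.

We have $v^t=\nabla\Phi(w)$ for $w=S^{t-1}+r^{t-1}$. Expanding $\Phi$ at $w$ gives

$$\Phi(S^t)\le\Phi(w)+\langle v^t,r^t-r^{t-1}\rangle+\tfrac\eta2d_t^2,\qquad\Phi(S^{t-1})\ge\Phi(w)-\langle v^t,r^{t-1}\rangle.$$

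Subtracting,

$$\Phi(S^t)-\Phi(S^{t-1})\le\langle v^t,r^t\rangle+\tfrac\eta2d_t^2.\tag{5}$$

Let $g_t=G_t(X_t)=\min_{\mathcal X}G_t$, where $G_0=\mu R$ and $g_0=0$. Lemma 2, applied to $G_{t-1}/\mu$, gives $G_{t-1}(X_t)\ge g_{t-1}+\frac\eta2d_t^2$. Together with (5), this yields

$$g_t=G_{t-1}(X_t)+\frac{\langle C,X_t\rangle}{\omega}+\langle v^t,r^t\rangle\ \ge\ g_{t-1}+\frac{\langle C,X_t\rangle}{\omega}+\Phi(S^t)-\Phi(S^{t-1}).$$

Sum over $t$. Since $\Phi(0)=B$ and $\Phi(S^N)\ge\max_iS^N_i=Ns(\hat X)$, we obtain $g_N\ge NF_\omega(\hat X)-B$.

On the other hand, (4) gives $\mu R\le2B$ on $\mathcal X$. So $g_N\le G_N(X)\le2B+NF_\omega(X)$ for every $X\in\mathcal X$. Hence $F_\omega(\hat X)\le F_\omega(X)+3B/N$. □

### 4.3 Doubling the penalty

*Proof of Theorem 1.* (i) Let $h=1/(q+1)$. Starting from $\omega=2\nu_L/h$, run Penalty$(\omega,h/4)$, and double $\omega$ until the output satisfies $F_\omega\le3h/4$.

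By (3) and Lemma 3, this test succeeds whenever $\omega\ge2\nu^*/h$. Since $\nu_L\le\nu^*\le p\nu_L$, we stop after at most $1+\lceil\log_2p\rceil$ runs, with

$$\omega\le4\nu^*/h\qquad\text{and}\qquad\min_{\mathcal X}F_\omega\le3h/4.$$

Now let $\hat X$ be the output of Penalty$(\omega,\epsilon h/4)$. By Lemma 3 and (3),

$$s(\hat X)\le F_\omega(\hat X)\le h<1,\qquad\omega F_\omega(\hat X)\le\nu^*+\omega\epsilon h/4\le(1+\epsilon)\nu^*.$$

By Lemma 1(i), $\hat X/(1-s(\hat X))$ satisfies the cover constraints and costs at most $(1+\epsilon)\nu^*$. Its trace is at most $\tau/(1-h)=(1+1/q)\tau$. Each doubling run takes $O(qB)$ iterations, and the last run takes $O(qB/\epsilon)$.

(ii) By (c), replacing $\tau$ with $\tau/(1+1/q)$ does not change $\nu^*$. The proof of (i) did not use $Y$, only the bounds $\nu_L\le\nu^*\le p\nu_L$. It therefore applies to the smaller program, and its output has trace at most $\tau$.

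(iii) Run Penalty$(q\nu_U,\epsilon/(pq))$ and round by Lemma 1(ii). The result is feasible. By (3) and Lemma 3, it costs at most $\nu^*+\epsilon\nu_U/p\le(1+\epsilon)\nu^*$. □

## A Lower bounds

We answer the calls of the algorithm adaptively and then exhibit one instance consistent with all the answers. See [4] for background on oracle lower bounds.

### A.1 A hidden matrix

Let $K=T+1$. Consider a deterministic procedure that submits pairs $(v_t,x_t)\in\mathbb R^D\times\mathbb R^D$ for $t=1,\dots,T$, receives $(E^\top v_t,Ex_t)$ for an unknown $D\times D$ matrix $E$, and outputs $x_K\in\mathbb R^D$.

**Lemma 4.** *Let $(D,\beta,\Lambda)$ be either $(K(K+1),\,1/K,\,2K+1)$ or $(K3^K,\,1,\,3)$. For every such procedure there are a matrix $E$ with entries in $[-\Lambda,\Lambda]$ and probability vectors $x^*,v^*$ such that $Ex^*=\beta\mathbf 1$ and $(v^*)^\top Ex_K=0$.*

*Proof.* Set $b_0=0$ and $a_1=\mathbf 1$. After seeing $x_t$, we choose vectors

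$$a_t\perp v_1,\dots,v_{t-1},\qquad b_t\perp x_1,\dots,x_t,$$

and answer using $E_t=\sum_{j\le t}a_j(b_j-b_{j-1})^\top$. For $j>t$, the $j$-th term annihilates $v_t$ on the left and $x_t$ on the right. Hence $E=E_K$ agrees with every answer.

We will arrange that $b_t^\top x^*=\beta$ and $a_t^\top v^*=1$ for $t=1,\dots,K$. The sum defining $E$ then gives $Ex^*=\beta\mathbf 1$ and $(v^*)^\top E=b_K^\top$, and $b_K\perp x_K$, as required.

*First case.* Split the coordinates into $K$ blocks of size $K+1$. There are at most $K$ orthogonality conditions on each vector, so we can choose $b_t$, and $a_t$ for $t\ge2$, nonzero and supported on block $t$. Scale them so that an entry of largest absolute value equals $1$ in $b_t$ and $K$ in $a_t$.

Let $x^*$ put weight $1/K$ on that entry of each $b_t$. Let $v^*$ put weight $1/K$ on that entry of each $a_t$ with $t\ge2$, and on one coordinate of block $1$. Each row of $E$ is $b_1^\top$ plus at most one further term, so its entries have absolute value at most $2K+1$.

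*Second case.* Let $J$ be a set of at least $3K$ coordinates. A vertex of $[-1,1]^J$ intersected with at most $K$ hyperplanes through the origin has at least $|J|-K$ entries equal to $\pm1$. After a possible change of sign, at least $|J|/3$ of them equal $1$.

Start with $I_0=J_1=\{1,\dots,D\}$. Choose $b_t$ as such a vertex supported on $I_{t-1}$, and let $I_t$ be the set where it equals $1$. For $t\ge2$, choose $a_t$ on $J_{t-1}$ and define $J_t$ in the same way. Since $D=K3^K$, the sets stay large enough, and $I_K$ and $J_K$ are nonempty. Let $x^*$ and $v^*$ be coordinate vectors with indices in $I_K$ and $J_K$, respectively.

If $i\in J_K$, then row $i$ of $E$ is $b_K^\top$. If $i\in J_t\setminus J_{t+1}$, the row is $b_t^\top+(a_{t+1})_i(b_{t+1}-b_t)^\top$. In both cases its entries lie in $[-3,3]$. □

### A.2 Proof of Theorem 2

Take $m=D$ and $n=D+1$. For a parameter $P\ge1$, set

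$$A_i=\operatorname{diag}\Big(1+\frac{E_{i1}-\beta}{\Lambda+1},\dots,1+\frac{E_{iD}-\beta}{\Lambda+1},\,2\Big),\qquad C=\operatorname{diag}(1,\dots,1,P),\qquad Y=\operatorname{diag}(0,\dots,0,1).$$

The diagonal entries of $A_i$ lie in $[0,2]$, so $\Vert A\Vert=2$. For $\tau\ge1$, the matrix $Y$ satisfies (a) with $q=1$. Every feasible $X$ has $1\le2\operatorname{Tr}X\le2\langle C,X\rangle$, so (b) holds with $\nu_L=1/2$ and $p=2P$.

None of the public data depends on $E$, and each call can be answered from one pair $(E^\top v,Ex)$. Apply Lemma 4 to the algorithm, taking $x_K$ to be the first $D$ diagonal entries of its output. The matrix $\operatorname{diag}(x^*,0)$ is feasible, so $\nu^*\le1$.

Suppose that the output is feasible. Let $y\ge0$ be its last diagonal entry, let $\rho=\mathbf 1^\top x_K\ge0$, and let $\gamma=\beta/(\Lambda+1)$. The output costs $\rho+Py$. Averaging its cover constraints with the weights $v^*$ gives

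$$1\le(1-\gamma)\rho+2y.\tag{6}$$

(i) Use the first case of Lemma 4, in which $\gamma=1/(2D)$. Take $\tau=1$ and $P=4/\gamma$, so that $p=16K(K+1)$. Substituting $\rho\le1-y$ into (6) gives $y\ge\gamma/2$. The cost is thus at least $2>\frac54\nu^*$.

(ii) Use the second case, in which $\gamma=1/4$. Take $\tau=2$ and $P=3$, so that $p=6$. An optimal solution has trace at most $\nu^*\le1=\tau/2$, so (c) holds. By (6), $1\le\frac34(\rho+3y)$. The cost is thus at least $\frac43>\frac54\nu^*$. □

**Remark 1.** Theorem 3 of [8] restricts $\epsilon$ to be at most about $p^{-c}$, where $c>0$ is set by a free parameter of the algorithm. This restriction does not rescue (2). In case (ii) it allows a constant $\epsilon$. In case (i), with $c=1/4$, it allows $\epsilon=\Theta(T^{-1/2})$, and (2) is still $o(T)$.

**Remark 2.** Theorem 2 gives no lower bound for algorithms that read the entries of the $A_i$. For them, (2) would have the following consequence. Let $E\in[-1,1]^{D\times D}$, and suppose $Ex^*\ge\beta\mathbf 1$ for a known $\beta\in[-1,1]$ and some probability vector $x^*$. Use the construction above with $\Lambda=\tau=1$ and $P\ge8$.

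A relative $\frac14$-optimal solution with diagonal $(x,y)$ has $y\le2/P$ and $\rho=\mathbf 1^\top x\ge1/4$. Its cover constraints and trace bound give $Ex\ge(\beta\rho-2y)\mathbf 1$, so $E(x/\rho)\ge(\beta-16/P)\mathbf 1$. For diagonal data, $T_G+\kappa(m)=O(D^2)$. The bound (2) would therefore solve every matrix game of known value to accuracy $\zeta$ in $O(D^2\sqrt{\log D}\,\log(1/\zeta))$ operations. We know of no such algorithm.
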